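# A short proof of the consistency of generalized $C_p$ criteria in high-dimensional multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oda (2020) gave conditions under which the scalar-type and ridge-type generalized $C_p$ criteria select the true subset in multivariate linear regression, with a fixed number of explanatory variables and any number of response variables. We give one short proof for both criteria. It rests on a deterministic condition that involves only two random quantities: the residual variance and the largest singular value of the projected error matrix. The assertion for diverging penalties is proved under the original hypotheses. For the assertion that allows bounded penalties, we also assume that the inner products of different pairs of error vectors are uncorrelated. This holds for independent errors and is used, though not stated, in the original proof. A counterexample shows that the assertion is false without it.

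*2010 Mathematics Subject Classification.* Primary 62J05; Secondary 62H12.

*Key words and phrases.* High-dimensional asymptotic framework, Multivariate linear regression, Pairwise independence, Selection consistency, Variable selection criterion.

## 1. Introduction

Multivariate linear regression relates an $n\times p$ response matrix $Y$ to a non-stochastic $n\times k$ matrix $X$ of rank $k<n$ through

$$Y=X\Theta+\mathcal E,$$

where $\Theta$ is unknown and the rows of $\mathcal E$ have mean zero. A variable selection criterion is called consistent if the probability that it picks exactly the relevant columns of $X$ tends to one.

For $p=1$, the asymptotic behavior of such criteria is classical (Nishii, 1984; Rao and Wu, 1989). When $p$ grows but stays below $n$, the consistency of AIC-type and $C_p$-type criteria was studied by Fujikoshi *et al.* (2014) and Yanagihara *et al.* (2015). When $p>n-k$, the sample covariance matrix is singular and these criteria break down. Oda (2020) replaced that matrix by a scalar matrix or a ridge-type matrix, obtaining the $SGC_p$ and $RGC_p$ criteria. Theorems 1 and 3 of that paper give conditions for their consistency under the following hybrid-ultra-high-dimensional (HUHD) and ultra-high-dimensional (UHD) frameworks, with $k$ fixed:

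$$\text{HUHD}: n\to\infty,\ p/n\to c\in[0,\infty];\qquad \text{UHD}: (n,p)\to\infty,\ p/n\to c\in[0,\infty].$$

The proof given there, the only one we know, computes exact second moments of quadratic forms and derives five tail bounds. It then sums error probabilities over the candidate subsets, using several auxiliary events.

The aim of this paper is to replace that argument by a shorter one. We show that two inequalities force the true subset to beat all other candidates at once, for either criterion, and we verify them by Markov's inequality. No union bound over subsets, signal–noise cross term, or separate argument for the ridge-type criterion is needed. For diverging penalties, the only fourth-order moment that we compute is the variance of a sum of uncorrelated variables.

One hypothesis needs correction. Each of Oda's two theorems has a first assertion, for diverging penalties, and a second, which allows bounded penalties. We prove the first as stated. The second is false under the stated moment conditions, which concern only two error vectors at a time. We prove it under the further condition A5 below, which the original proof uses tacitly and which independent errors always satisfy.

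Several ingredients come from earlier work. Bunea *et al.* (2011, Theorem 2) measured the noise by the largest singular value of the projected error matrix, for rank selection; we carry that idea over to subset selection. Comparing the full model with the model lacking one variable goes back to Zhao *et al.* (1986) and Nishii *et al.* (1988); see also Bai *et al.* (2023). Oda (2020) uses this comparison to bound the non-centrality matrix, and also uses the eigenvalue bounds for the ridge-type matrix that we use. Our contributions are the reduction in Lemma 1, the resulting proofs, and the counterexample.

Section 2 fixes the notation and assumptions. Section 3 states the consistency theorem and, as a by-product, conditions for inconsistency. Section 4 gives the counterexample, and Section 5 concludes. All proofs are in the Appendix, and the proof of consistency is Appendices A–C.

## 2. Preliminaries

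### 2.1. Models and Criteria

We write $\|A\|^2=\operatorname{tr}(A'A)$. For $j\subset\omega=\{1,\dots,k\}$, let $k_j=\#(j)$, and let $P_j$ be the orthogonal projection onto the span of the columns $x_\ell$ $(\ell\in j)$ of $X$. The true subset is $j_*$, with $k_*=k_{j_*}$, and the true model is

$$Y=\sum_{\ell\in j_*}x_\ell\theta_\ell'+\mathcal E,\qquad \mathcal E=(\varepsilon_1,\dots,\varepsilon_n)'.$$

Each $\varepsilon_i$ is distributed as a vector $\varepsilon$ with mean zero, covariance matrix $\Sigma_*$ and $E\|\varepsilon\|^4<\infty$. Put $t=\operatorname{tr}(\Sigma_*)>0$. As in Oda (2020), independence is not required. We assume throughout that, for $i\ne h$,

$$E[\varepsilon_i\varepsilon_h']=O,\qquad E[\|\varepsilon_i\|^2\|\varepsilon_h\|^2]=t^2,\qquad E[\varepsilon_i\varepsilon_i'\varepsilon_h\varepsilon_h']=\Sigma_*^2. \tag{1}$$

Let $S_j=(n-k_j)^{-1}Y'(I_n-P_j)Y$ and $s=\operatorname{tr}(S_\omega)$. For positive non-random $\alpha$ and $\lambda$, which may depend on $n$ and $p$, set $S_\lambda=S_\omega+(s/\lambda)I_p$ and

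$$SGC_p(j)=(n-k_j)\frac{\operatorname{tr}(S_j)}{s}+\alpha k_j,\qquad RGC_p(j)=(n-k_j)\operatorname{tr}(S_jS_\lambda^{-1})+\alpha pk_j.$$

Up to a positive factor, both criteria have the form

$$L(j)=\operatorname{tr}\{Y'(I_n-P_j)YG^{-1}\}+k_j. \tag{2}$$

Here $G$ is a symmetric random matrix that does not depend on $j$ and whose eigenvalues lie in $[\alpha_-s,\ \alpha_+s]$, for non-random numbers $0<\alpha_-\le\alpha_+$. Indeed, the eigenvalues of $S_\omega$ lie in $[0,s]$, so we may take the following values.

| $L$ | $G$ | $\alpha_-$ | $\alpha_+$ |
|---|---|---|---|
| $SGC_p/\alpha$ | $\alpha sI_p$ | $\alpha$ | $\alpha$ |
| $RGC_p/(p\alpha)$ | $p\alpha S_\lambda$ | $p\alpha/\lambda$ | $(1+\lambda^{-1})p\alpha$ |

From now on, $L$ is any criterion of the form (2), and $\hat j$ minimizes it over a fixed family $\mathcal J$ of subsets of $\omega$. The criteria are undefined when $s=0$, and we count this event as a failure to select $j_*$.

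### 2.2. Assumptions for Consistency

Let $\mathcal J_-=\{j\in\mathcal J\mid j\not\supset j_*\}$ and $\omega_\ell=\omega\setminus\{\ell\}$, and put

$$\kappa_4=E\|\varepsilon\|^4-t^2-2\operatorname{tr}(\Sigma_*^2),\qquad \xi^2=\max\{\kappa_4,\operatorname{tr}(\Sigma_*^2)\}.$$

The following assumptions are those of Oda (2020).

- **A1.** $j_*\in\mathcal J$.
- **A2.** $\limsup t/p<\infty$.
- **A3.** $\limsup\kappa_4/t^2<\infty$.
- **A3′.** $\xi^2/t^2\to0$.
- **A4.** Each $j\in\mathcal J_-$ omits some $\ell\in j_*$ for which $\liminf n^{-1}\|(I_n-P_{\omega_\ell})x_\ell\|^2>0$ and $\liminf p^{-1}\|\theta_\ell\|^2>0$.

All limits are taken along the sequence of $(n,p)$ under consideration. For fixed $p$, the last part of A4 thus says that $\theta_\ell\neq0$, as equation (8) of Oda (2020) also requires.

Since $\operatorname{tr}(\Sigma_*^2)\le t^2$, assumption A3 is equivalent to $\xi=O(t)$, and it follows from A3′. Define the signal strength

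$$\gamma=\min_{j\in\mathcal J_-}\ \max_{\ell\in j_*\setminus j}\ \|(I_n-P_{\omega_\ell})x_\ell\|\,\|\theta_\ell\|,$$

with $\gamma=\infty$ if $\mathcal J_-$ is empty. Assumptions A2 and A4 enter the proofs only through their immediate consequence

$$t/\gamma^2=O(n^{-1}). \tag{3}$$

For bounded penalties, we also use the following assumption.

- **A5.** The variables $\varepsilon_i'\varepsilon_h$ $(1\le i<h\le n)$ are uncorrelated.

Independent errors satisfy A5, because in two different pairs some index occurs exactly once. Oda (2020) does not list A5 but relies on it. The expansion in Appendix H of that paper discards the terms $E[(\varepsilon_a'\varepsilon_b)(\varepsilon_c'\varepsilon_d)]$ belonging to different pairs. Moreover, the resulting formula, Lemma B.1(iii), implies A5 when applied to matrices with zero diagonal. So A5 asks for no more than the original proof uses.

## 3. Main Results

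### 3.1. Conditions for Consistency

Let $Q$ be an $n\times k$ matrix whose columns form an orthonormal basis of the column space of $X$, and put

$$M=Q'\mathcal E\mathcal E'Q,\qquad \mu=\lambda_{\max}(M).$$

Thus $M$ is $k\times k$ however large $p$ is, and $\sqrt\mu$ is the largest singular value of $P_\omega\mathcal E$. The first lemma is deterministic (see Appendix A).

**Lemma 1.** *Suppose that A1 holds. If*

$$\mu<\alpha_-s\qquad\text{and}\qquad 4k\alpha_+s<\gamma^2, \tag{4}$$

*then $j_*$ is the unique minimizer of $L$ over $\mathcal J$.*

The second lemma controls the two random quantities in (4) (see Appendix B).

**Lemma 2.** *Under* (1), *the following hold.*

(i) $E[M]=tI_k$, *and hence* $E[\mu]\le kt$.

(ii) $E|s-t|\le(\sqrt{3n}\,\xi+2kt)/(n-k)$.

(iii) *If A5 holds, then* $E\|M-tI_k\|^2\le6k^2\xi^2$.

Together they give the main theorem (see Appendix C).

**Theorem 1.** *Suppose that A1, A2 and A4 hold and that $\alpha_+/n\to0$. Then $P(\hat j=j_*)\to1$ in each of the following cases:*

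(i) *under the HUHD framework, if A3 holds and $\alpha_-\to\infty$;*

(ii) *under the UHD framework, if A3′ and A5 hold and $\liminf\alpha_->1$.*

Substituting the values from the table gives Theorems 1 and 3 of Oda (2020), with A5 made explicit in their second assertions.

**Corollary 1.** *Suppose that A1–A4 hold. Under the HUHD framework,*

- *the $SGC_p$ criterion is consistent if $\alpha\to\infty$ and $\alpha/n\to0$;*
- *the $RGC_p$ criterion is consistent if $p\alpha/\lambda\to\infty$ and $(1+\lambda^{-1})p\alpha/n\to0$.*

*Under the UHD framework with A3′ and A5, the conditions $\alpha\to\infty$ and $p\alpha/\lambda\to\infty$ may be relaxed to $\liminf\alpha>1$ and $\liminf p\alpha/\lambda>1$, respectively.*

### 3.2. Conditions for Inconsistency

The same tools show what happens when the penalty is too large or too small (see Appendix D). Let $\delta_j=\|(I_n-P_j)E[Y]\|$.

**Theorem 2.** *Suppose that A1–A4 hold under the HUHD framework.*

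(i) *If some $j\in\mathcal J$ with $j\subsetneq j_*$ satisfies $\liminf(k_*-k_j)\alpha_-t/\delta_j^2>1$, then $P(\hat j=j_*)\to0$.*

(ii) *If A5 holds, some $j\in\mathcal J$ satisfies $j\supsetneq j_*$, and $\limsup\alpha_+<1$, then $\limsup P(\hat j=j_*)<1$. If A3′ also holds, then $P(\hat j=j_*)\to0$.*

Part (i) covers conditions C2 and C4 in Theorems 2 and 4 of Oda (2020). Part (ii) covers C1 and C3 under A5, and it does not need the restrictions (16) and (22) imposed there.

## 4. A Counterexample

Pairwise independent errors satisfy (1). The next result shows that even pairwise independence cannot replace A5 (see Appendix E).

**Proposition 1.** *Let $m\ge2$ be a power of two, let $N\ge2$ be an integer, and put*

$$n=m+m(m-1)N,\qquad p=1+mN.$$

*Let $k=2$, $x_1=(1,-1,\dots,1,-1)'$, $x_2=1_n$, $j_*=\{1\}$, $\theta_1=1_p$ and $\mathcal J=\{j_*,\omega\}$. There are pairwise independent errors, each uniform on the $2p$ signed coordinate vectors $\pm\sqrt p\,e_1,\dots,\pm\sqrt p\,e_p$, such that every criterion* (2) *with $\alpha_+<m(1-2/n)$ satisfies*

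$$P(\hat j=j_*)=1-1/m.$$

Here $\Sigma_*=I_p$, $\kappa_4=-2p$ and $\xi^2/t^2=1/p$. Hence (1), A1–A4 and A3′ all hold as $N\to\infty$.

Given a constant $\alpha>1$, fix $m>\alpha$ and let $N\to\infty$. Then $p/n\to1/(m-1)$ and the $SGC_p$ criterion is not consistent. The same is true of the $RGC_p$ criterion with $\lambda=1$, constant $p\alpha>1$ and $m>2p\alpha$. So the second assertions of Oda's Theorems 1 and 3 fail under their literal hypotheses.

If instead $m=N\to\infty$, the $SGC_p$ criterion with a constant $\alpha<1$ selects $j_*$ with probability tending to one. So A5 cannot be omitted from Theorem 2(ii) either.

## 5. Conclusions and Discussions

Under the assumptions of Theorem 1, consistency comes down to three facts: $s$ is close to $t$, the signal $\gamma^2$ is at least of order $nt$, and $\mu$ is of order $t$. A diverging penalty needs nothing more. A bounded penalty needs $\mu/t$ to concentrate as well, which is the role of A3′ and A5. The matrix $G$ enters only through bounds on its eigenvalues, so the scalar-type and ridge-type criteria have the same proof.

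We have addressed the limit theorems of Oda (2020), and have not rederived the orders of the error probabilities in Lemmas 2 and 3 of that paper. As in that paper, the eigenvalue bounds for $S_\lambda$ may be crude, so the conditions for the $RGC_p$ criterion are not claimed to be necessary.

## Appendix

### A. Proof of Lemma 1

The first inequality in (4) gives $s>0$. We use two observations. First, for $h\subset j$, the matrix $P_j-P_h$ is an orthogonal projection, so the eigenvalue bounds on $G$ give

$$\frac{\|(P_j-P_h)Y\|^2}{\alpha_+s}\ \le\ L(h)-L(j)+k_j-k_h\ \le\ \frac{\|(P_j-P_h)Y\|^2}{\alpha_-s}. \tag{A.1}$$

Second, a unit vector $u=Qw$ in the column space of $X$ satisfies $\|\mathcal E'u\|^2=w'Mw\le\mu$. Summing over an orthonormal basis of the range of $P_j-P_h$ gives

$$\|(P_j-P_h)\mathcal E\|^2\le(k_j-k_h)\mu. \tag{A.2}$$

Let $j$ be any subset of $\omega$ with $j\supsetneq j_*$. Then $(P_j-P_{j_*})Y=(P_j-P_{j_*})\mathcal E$, so

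$$L(j)-L(j_*)\ge(k_j-k_*)\Big(1-\frac{\mu}{\alpha_-s}\Big)>0.$$

In particular, $L(\omega)\ge L(j_*)$, whether or not $\omega\in\mathcal J$.

Now let $j\in\mathcal J_-$. Choose $\ell\in j_*\setminus j$ attaining the maximum in the definition of $\gamma$, and let $u$ be the unit vector in the direction of $(I_n-P_{\omega_\ell})x_\ell$. This vector is orthogonal to every column of $X$ except $x_\ell$. Hence it lies in the range of $P_\omega-P_j$, and

$$Y'u=\|(I_n-P_{\omega_\ell})x_\ell\|\,\theta_\ell+\mathcal E'u. \tag{A.3}$$

By (4), $\gamma>2\sqrt{k\alpha_+s}$ and $\sqrt\mu<\sqrt{k\alpha_+s}$. Therefore

$$\|(P_\omega-P_j)Y\|\ge\|Y'u\|\ge\gamma-\sqrt\mu>\sqrt{k\alpha_+s},$$

and (A.1) gives $L(j)>L(\omega)\ge L(j_*)$. □

### B. Proof of Lemma 2

(i) By (1), $E[\mathcal E\mathcal E']=tI_n$, so $E[M]=tI_k$. Also, $\mu\le\operatorname{tr}(M)$.

(ii) By (1), the variables $\|\varepsilon_i\|^2-t$ are centered and uncorrelated, with variance $\kappa_4+2\operatorname{tr}(\Sigma_*^2)\le3\xi^2$. Since $(n-k)s=\|\mathcal E\|^2-\operatorname{tr}(M)$,

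$$(n-k)(s-t)=\sum_{i=1}^n(\|\varepsilon_i\|^2-t)-\{\operatorname{tr}(M)-kt\}.$$

The two terms on the right have mean absolute values at most $\sqrt{3n}\,\xi$ and $2kt$, respectively.

(iii) Let $q_i'$ be the $i$-th row of $Q$, so that $\sum_iq_iq_i'=I_k$ and $\sum_i\|q_i\|^2=k$. Then

$$M-tI_k=\sum_i(\|\varepsilon_i\|^2-t)\,q_iq_i'+\sum_{i<h}(\varepsilon_i'\varepsilon_h)(q_iq_h'+q_hq_i').$$

Within each sum the scalar coefficients are centered and uncorrelated, by (1) and A5. Moreover, (1) gives $E(\varepsilon_i'\varepsilon_h)^2=\operatorname{tr}(\Sigma_*^2)\le\xi^2$. Using $\|A+B\|^2\le2\|A\|^2+2\|B\|^2$, we obtain

$$E\|M-tI_k\|^2\le6\xi^2\sum_i\|q_i\|^4+8\xi^2\sum_{i<h}\|q_i\|^2\|q_h\|^2\le6k^2\xi^2.\qquad\square$$

### C. Proof of Theorem 1

In both cases $\xi=O(t)$, so Lemma 2(ii) gives $s/t\to1$ in probability. By (3), $\alpha_+s/\gamma^2=O_p(\alpha_+/n)=o_p(1)$. Thus the second inequality in (4) holds with probability tending to one.

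So does the first. In case (i), $\mu/t=O_p(1)$ by Lemma 2(i), while $\alpha_-\to\infty$. In case (ii), $|\mu/t-1|\le\|M-tI_k\|/t=o_p(1)$ by Lemma 2(iii) and A3′, while $\liminf\alpha_->1$. Lemma 1 completes the proof. □

### D. Proof of Theorem 2

As in Appendix C, $s/t\to1$ in probability and $\mu=O_p(t)$.

(i) Put $d=k_*-k_j$. The vector $u$ in (A.3) is orthogonal to the range of $P_j$, so $\delta_j\ge\|E[Y]'u\|\ge\gamma$. Hence $\mu/\delta_j^2=o_p(1)$ by (3). Since $(P_{j_*}-P_j)E[Y]=(I_n-P_j)E[Y]$, inequalities (A.1) and (A.2) give

$$L(j)-L(j_*)\le\frac{(\delta_j+\sqrt{d\mu})^2}{\alpha_-s}-d=\frac{\delta_j^2}{\alpha_-t}\{1+o_p(1)\}-d.$$

By hypothesis, this is negative with probability tending to one.

(ii) Put $d=k_j-k_*$. The matrix $B=Q'(P_j-P_{j_*})Q$ is an orthogonal projection of rank $d$. Let

$$V=\frac{\|(P_j-P_{j_*})\mathcal E\|^2}{dt}=\frac{\operatorname{tr}(BM)}{dt}.$$

Then $E[V]=1$ and $|V-1|\le\|M-tI_k\|/t$, so $E[V^2]\le1+6k^2\xi^2/t^2=O(1)$.

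Fix $\rho$ with $\limsup\alpha_+<\rho<1$. With probability tending to one, $0<\alpha_+s<\rho t$. On this event, (A.1) shows that $V>\rho$ implies $L(j)<L(j_*)$. The Cauchy–Schwarz inequality gives

$$1=E[V]\le\rho+\{E[V^2]\,P(V>\rho)\}^{1/2},$$

which is the Paley–Zygmund argument. Hence $P(V>\rho)$ is bounded away from zero. Under A3′, $V\to1$ in probability, so $P(V>\rho)\to1$. □

### E. Proof of Proposition 1

Put $r=n/m$, and note that $r\le p$ and $n-1=(m-1)p$. Take the following three independent random objects.

- $F$ consists of the first $r$ rows of a uniformly random $p\times p$ signed permutation matrix.
- $\eta'$ is a uniformly chosen row of Sylvester's $m\times m$ Hadamard matrix. This matrix has entries $\pm1$ and orthogonal columns; its first row is $1_m'$, and its other rows sum to zero.
- $\Pi$ is a uniformly random $n\times n$ permutation matrix.

Hadamard matrices are a classical source of pairwise independent signs. Define

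$$\mathcal E=\sqrt p\;\Pi(F\otimes\eta).$$

*Pairwise independence.* Two given rows of $\mathcal E$ come from the same row of $F$ with probability $(m-1)/(n-1)=1/p$. In that case, their nonzero entries have a common, uniformly distributed position. Their signs are $\sigma\eta_a$ and $\sigma\eta_b$, where $a\ne b$ and $\sigma$ is a uniform sign independent of $\eta$. These two signs are independent and uniform because $E[\eta_a\eta_b]=0$.

Otherwise, the two positions form a uniformly distributed pair of distinct indices, and the signs are again independent and uniform. In both cases the signs are independent of the positions. Every ordered pair of positions therefore has probability $1/p^2$, so the two rows are independent with the stated distribution.

*Selection probability.* We have $\|\mathcal E\|^2=np$ and $\mathcal E'\mathcal E=mpF'F$, where $F'F$ is a projection. Hence $\mu\le mp$. Since $n>2m$,

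$$0<np-2mp\le(n-2)s\le np.$$

Because $x_1$ is orthogonal to $1_n$,

$$\|(P_\omega-P_{j_*})Y\|^2=\frac{\|\mathcal E'1_n\|^2}{n}=\frac{p\,(\eta'1_m)^2}{m}.$$

With probability $1-1/m$ this is zero, and then $L(\omega)-L(j_*)=1$. With probability $1/m$ it equals $mp$, and then (A.1) gives

$$L(\omega)-L(j_*)\le1-\frac{mp}{\alpha_+s}\le1-\frac{m(1-2/n)}{\alpha_+}<0.\qquad\square$$
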